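# Factorial Divergence in the Exponent for Parametric $p$-Dirichlet Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of the $p$-Dirichlet problem depends on the exponent near $p=2$. In every dimension $d\ge2$, this dependence is not analytic if the solution for $p=2$ has a non-degenerate local extremum whose Hessian is not a multiple of the identity. This is the case for generic smooth right-hand sides. For centrally symmetric problems on convex domains with one such critical point and no other, we construct the full expansion in powers of $p-2$ and show that its coefficients have exactly factorial order of growth. For instance, the $p$-torsion function of an ellipsoid is analytic at $p=2$ if and only if the ellipsoid is a ball. Finally, we deduce lower bounds for Ritz approximations that are polynomial in the exponent.

## 1 Introduction

This paper concerns the solution of the $p$-Dirichlet problem as a function of $p$. Given a smooth bounded domain $\Omega\subseteq\mathbb R^d$ and $f\in C^\infty(\overline\Omega)$, let $u^*(p)\in W_0^{1,p}(\Omega)$, $p\in(1,\infty)$, be the weak solution of

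$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f.\tag{1}$$

Equivalently, $u^*(p)$ minimizes

$$E_p(v):=\frac1p\int_\Omega|\nabla v|^p\,dx-\int_\Omega fv\,dx$$

over $W_0^{1,p}(\Omega)$. We ask whether $p\mapsto u^*(p)$ is analytic.

**Holomorphy in Parametric Problems.** Holomorphic dependence on the parameters is the standard source of fast approximation of parametric PDEs, by polynomials [CCS15] and by neural networks [OSZ22]. It usually follows from the implicit function theorem. For (1), this argument meets an obstacle at the critical points of $u$, since each derivative in $p$ produces a factor $\log|\nabla u|$.

**The Exponent as a Parameter.** Kaltenbach and Zeinhofer [KZ22] approximate the whole family $u^*(p)$ by one network with inputs $(p,x)$, trained on the integral of $E_p$ over an interval of exponents. Their decay rates assume joint Sobolev regularity in $(p,x)$. In their variable exponent experiment, $f=1$, $\Omega=(-1,1)$ and

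$$u^*(p)=\frac{1-|x|^{p'}}{p'},\qquad p'=\frac p{p-1}.$$

This family is analytic in $p$ despite its critical point, and so is its analogue on a ball. We show that for $d\ge2$ such behavior is exceptional.

### 1.1 Main Contribution and Related Work

Call a matrix *scalar* if it is a multiple of the identity. Let $\Omega=-\Omega$ be convex and let $f$ be even. Suppose that the only critical point of $u^*(2)$ is a non-degenerate maximum with non-scalar Hessian. Theorem 5 provides functions $u_k$ such that, for all $N$ and all $p$ near $2$,

$$\Big\|u^*(p)-\sum_{k<N}(p-2)^ku_k\Big\|_{W^{1,p}}\le C^{N+1}N!\,|p-2|^N,\qquad 0<\limsup_{k\to\infty}\Big(\frac{\|u_k\|_{L^1}}{k!}\Big)^{1/k}<\infty.\tag{2}$$

Thus, the perturbation series about the Poisson problem is valid to all orders, diverges for every $p\ne2$, and has exact Gevrey order one. Three further results accompany (2):

1. The obstruction to analyticity is local. It requires no symmetry, convexity or boundary condition (Theorem 11), and it is present for an open and dense set of right-hand sides (Corollary 12).
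2. The condition on the Hessian cannot be dropped. With a single non-degenerate critical point and an irreducible symmetry group, the dependence is analytic (Theorem 14).
3. In the setting of (2), functions of degree $n$ in $p$ have error at least $e^{-a\sqrt n}$ for infinitely many $n$, however they depend on $x$ (Theorem 15).

We do not settle the case of a scalar Hessian without symmetry. Our divergence results concern the solution as a function, and leave open the analyticity of single numbers such as $E_p(u^*(p))$.

Continuity in $p$ goes back to Lindqvist [Lin87], and Kurkinen and Liu [KL26] obtain rates for parabolic problems. The first eigenvalue is of class $C^1$ in $p$ on smooth domains [BL15], and [Spe27] contains first order expansions of eigenvalues at $p=2$. Homogeneous $p$-harmonic functions are constructed by perturbation from $p=2$ in [ACP26]. For homogeneous solutions with constant right-hand side, see [Hom27]. Formal expansions in the exponent of a non-linearity were proposed in [BMPS89]. We know of no earlier all-order remainder estimate of the form (2), and of no earlier proof of divergence for this problem.

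Three ideas come from elsewhere. Tracking a quadratic approximation across scales follows Andersson, Shahgholian and Weiss [ASW12], who treat the unstable obstacle problem. Deriving Gevrey bounds from exponentially close holomorphic functions is in the spirit of the Ramis–Sibuya theorem, cf. [Bal00]. That powers of a logarithm generate factorials is the renormalon heuristic, cf. [Ben99]. This heuristic does not decide our question, since the same powers occur on the ball. We instead show that slower growth would exclude complex zeros of $\nabla u\cdot\nabla u$, and that this contradicts the evolution of the Hessian across scales.

## 2 Preliminaries

### 2.1 Functional analytical notation

Throughout, $d\ge2$ and $q:=2d$. Functions may be complex-valued. The products $a\cdot b=\sum a_ib_i$ and $A:B=\sum A_{ij}B_{ij}$ are bilinear, while $|\cdot|$ is the Hermitian norm. We write $B_r$ for the ball of radius $r$ about the origin, $\langle\cdot\rangle_U$ for the mean over $U$, and $\mathbb D_\sigma:=\{s\in\mathbb C:|s|\le\sigma\}$.

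A map from a real interval to a Banach space is *analytic* at a point if it agrees near that point with a holomorphic map. Constants $c,C>0$ depend only on the data of the problem unless stated otherwise.

### 2.2 Function spaces

Let $\Omega$ be a smooth bounded convex domain with $\overline B_{r_0}\subseteq\Omega$, $r_0<1$. For $h\in L^q(\Omega)$, let $v$ solve $\Delta v=h$ with zero boundary values, and set

$$\mathcal Sh:=v-\nabla v(0)\cdot x.$$

Then

$$\|\mathcal Sh\|_{W^{2,q}}+\big\||x|^{-1}\nabla\mathcal Sh\big\|_{L^q}\le C\|h\|_{L^q}.\tag{3}$$

The first term is bounded by the Calderón–Zygmund estimate [GT01, Chapter 9]. For the second, apply Minkowski's inequality to $\nabla\mathcal Sh(x)=\int_0^1D^2v(tx)x\,dt$, using $q>d$.

For $\eta\in[0,1]$, set $\varrho(x):=(\eta^2+|x|^2)^{1/2}$ and

$$[h]_\eta:=\sup_{|x|\le|y|,\ x\ne y}\varrho(x)^{1/2}\frac{|h(x)-h(y)|}{|x-y|^{1/2}},\qquad\|h\|_\eta:=\|h\|_{L^1}+[h]_\eta.$$

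For $\eta>0$, this is an equivalent norm on $C^{1/2}(\overline\Omega)$. Chaining along the points $y,y/2,y/4,\dots$ gives

$$|h(x)-h(y)|\le C[h]_\eta\Big(1+\Big|\log\frac{\varrho(y)}{\varrho(x)}\Big|\Big),\qquad|h|\le C(1+|\log\varrho|)\|h\|_\eta.\tag{4}$$

**Lemma 1 (Uniform Schauder Estimate).** *For $0<\eta\le r_0/4$, we have $\|D^2\mathcal Sh\|_\eta\le C\|h\|_\eta$, with $C$ independent of $\eta$.*

*Proof.* Let $\|h\|_\eta=1$ and let $v$ be as above. By (4), $\|h\|_{L^q}\le C$, so $\|v\|_{W^{2,q}}\le C$. Put

$$\Xi(r):=\inf_{Y\in\mathbb C^{d\times d}}\langle|D^2v-Y|^2\rangle_{B_r}^{1/2}.$$

For $\eta\le r\le r_0$, (4) gives $\langle|h-h(re_1)|^2\rangle_{B_r}\le C$. Solve $\Delta v_1=h-h(re_1)$ in $B_r$ with zero boundary values. Then $\langle|D^2v_1|^2\rangle_{B_r}\le C$, and $D^2(v-v_1)$ is harmonic. Hence

$$\Xi(\theta r)\le C\theta\,\Xi(r)+C\theta^{-d/2}\qquad\text{for }0<\theta\le\tfrac12.$$

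Iterating with a small fixed $\theta$, we get $\Xi(r)\le C$ for $\eta\le r\le r_0$.

For each such $r$, there is therefore a quadratic polynomial $P$ such that $\tilde v(x):=r^{-2}(v-P)(rx)$ is bounded in $W^{2,2}(B_1)$. The $C^{1/2}$ seminorm of $\Delta\tilde v$ is bounded on $B_1\setminus B_{1/8}$, and on all of $B_1$ if $r=4\eta$. Apply interior Schauder estimates with $r=4\max\{|x|,\eta\}$ if $|x|\le r_0/4$, and Schauder estimates up to the boundary otherwise [GT01, Chapter 6]. They bound the quotient defining $[D^2v]_\eta$ for $|y|\le2\max\{|x|,\eta\}$. Chaining covers the remaining pairs. ∎

### 2.3 Holomorphic functions

**Proposition 2.** *Let $\psi=\sum_m\psi_ms^m$ be holomorphic on $\mathbb D_\sigma$.*

**(i)** *Let $J\subseteq(-\sigma,\sigma)$ be a compact interval of positive length. There is a continuous $\theta_J:\{|s|<\sigma\}\to(0,1]$, independent of $\psi$ and equal to $1$ on $J$, with the following property. If $|\psi|\le a$ on $\mathbb D_\sigma$ and $|\psi|\le b\le a$ on $J$, then $|\psi|\le b^{\theta_J}a^{1-\theta_J}$.*

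**(ii)** *There is an absolute constant $C_0\in\mathbb N$ such that, if $|\psi|\le1$, then $|\psi|\ge|\psi(0)|^{C_0}$ on some circle $|s|=\sigma'$ with $\sigma/12\le\sigma'\le\sigma/6$.*

**(iii)** *If $\psi(0)=0$ and $\operatorname{Re}\psi\le a$, then $|\psi_m|\le2a\sigma^{-m}$.*

*Proof.* These are the two-constants theorem [Ran95, Section 4.3], the minimum modulus theorem [Lev80, Chapter I, Theorem 11], and Carathéodory's coefficient inequality. ∎

## 3 Brief review of the $p$-Dirichlet problem near $p=2$

We need two known facts, both uniformly in the exponent.

**Proposition 3.** *Let $p$ range over $[\frac32,\frac52]$, and let $f$ be smooth.*

**(i)** *There is $\alpha>0$ such that every family of weak solutions of (1) in an open set $U$ that is bounded in $L^1(U)$ is bounded in $C^{1,\alpha}_{\rm loc}(U)$. On open sets where the gradients stay uniformly away from zero, it is bounded in $C^m_{\rm loc}$ for all $m$.*

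**(ii)** *If $v\in W_0^{1,p}(\Omega)$ is real and $\delta:=E_p(v)-E_p(u^*(p))$, then $\|v-u^*(p)\|_{W^{1,p}}\le C(\delta^{1/3}+\delta)$.*

*Proof.* **ad (i).** See the local boundedness and gradient estimates of [Lie91], whose constants depend on $p$ only through upper and lower bounds for $p-1$. The last assertion follows from Schauder theory.

**ad (ii).** Since $E_p(u^*(p))\le0$, the norms $\|\nabla u^*(p)\|_{L^p}$ are bounded. If $\|\nabla v-\nabla u^*(p)\|_{L^p}\le1$, the claim follows from the energy estimate in the natural distance and its comparison with the Sobolev seminorm [KZ22, Theorem 8 and Lemma 23]. Convexity of $E_p$ gives the other case. ∎

From now on, $s:=p-2$ and $w:=-u$. For $\eta\ge0$, set $Q_\eta:=\eta^2+\nabla w\cdot\nabla w$. Where $\operatorname{Re}Q_\eta>0$, the equation $\operatorname{div}(Q_\eta^{s/2}\nabla w)=f$ reads

$$\Delta w=f+\mathcal N_\eta(s,w),\qquad\mathcal N_\eta(s,w):=f\,(Q_\eta^{-s/2}-1)-s\,\frac{D^2w\nabla w\cdot\nabla w}{Q_\eta}.\tag{5}$$

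The case $\eta=0$ is (1). For a family of solutions depending on $s$, fix a point $x\neq0$ with $f(x)\ne0$ that is not critical for $s=0$, and put

$$Q:=\nabla w\cdot\nabla w,\qquad R:=|x|^2\big(Q\,\Delta w+s\,D^2w\nabla w\cdot\nabla w\big).$$

Then (5) says that $R=|x|^2fQ^{1-s/2}$. Logarithmic differentiation in $s$ gives $\log Q=(2-s)Q'/Q-2R'/R$, and hence

$$\mathcal R(Q,R):=\frac{Q'}Q-\Big((2-s)\frac{Q'}Q-2\frac{R'}R\Big)'=0.\tag{6}$$

This holds for holomorphic families and for formal power series. If $Q$ and $R$ are holomorphic on a disc, (6) exhibits $Q'/Q$ as the derivative of a meromorphic function. Its residues then vanish, so *$Q$ has no zeros in that disc*.

Sections 4–6 use the following setting.

**Assumption 4.** $\Omega$ is a smooth bounded convex domain containing $0$. The function $w_0\in C^\infty(\overline\Omega)$ is real, and $f=\Delta w_0$. The origin is the only critical point of $w_0$ in $\overline\Omega$, and $K:=D^2w_0(0)$ is positive definite.

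In particular, $c|x|\le|\nabla w_0|\le C|x|$ and $f(0)=\operatorname{tr}K>0$.

## 4 Two-Sided Estimates for the Perturbation Series

**Theorem 5.** *Let $\Omega=-\Omega$, let $f$ be even, and let $w_0:=-u^*(2)$ satisfy Assumption 4. There are $s_0,C>0$ and functions $u_k$, $k\ge0$, with $\|u_k\|_{W^{2,q}}\le C^{k+1}k!$ and the following properties.*

**(i)** *For all $N\in\mathbb N$ and $|p-2|\le s_0$,*

$$\Big\|u^*(p)-\sum_{k<N}(p-2)^ku_k\Big\|_{W^{1,p}(\Omega)}\le C^{N+1}N!\,|p-2|^N.$$

**(ii)** *If $K$ is not scalar, then for every ball $B_r\subseteq\Omega$,*

$$\limsup_{k\to\infty}\big(\|u_k\|_{L^1(B_r)}/k!\big)^{1/k}>0.$$

**Remark 6.** The coefficients are determined by the exponents on either side of $2$. In case (ii), neither one-sided restriction of $p\mapsto u^*(p)\in L^1(\Omega)$ therefore extends analytically across $2$.

We obtain the $u_k$ from regularized problems with complex exponents. For use in Section 7, we drop the symmetry and let the boundary values vary. Let $g=\sum_{k\ge1}s^kg_k$ be holomorphic near $s=0$, with values in the harmonic functions in $C^{2,1/2}(\overline\Omega)$ whose gradient vanishes at the origin. Consider

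$$w=w_0+g(s)+\mathcal S\mathcal N_\eta(s,w).\tag{7}$$

A solution satisfies (5) and $\nabla w(0)=0$. On $\partial\Omega$, it differs from $w_0+g(s)$ by a linear form.

**Proposition 7 (Holomorphic Approximations).** *Let Assumption 4 hold. There are $\tau>0$ and $L_0\in\mathbb N$ such that, for every integer $L\ge L_0$ and $\eta=e^{-L}$, problem (7) has a holomorphic family of solutions $w^L:\mathbb D_{\tau/L}\to C^{2,1/2}(\overline\Omega)$ with the following properties.*

**(i)** $w^L(0)=w_0$ *and* $\|D^2(w^L(s)-w_0)\|_\eta\le C|s|$.

**(ii)** *Put $b^{L_0}:=w^{L_0}$ and $b^L:=w^L-w^{L-1}$ for $L>L_0$. On $\mathbb D_{\tau/L}$,*

$$\|b^L\|_{W^{2,q}}\le Ce^{-L/2},\qquad\big\||x|^2b^L\big\|_{C^{2,1/4}}\le Ce^{-cL}.$$

**(iii)** *If $\Omega=-\Omega$, $w_0$ is even and $g=0$, then $w^L(s)=w_0$ on $\partial\Omega$, and $w^L(s)$ is real for real $s$.*

*Proof.* **ad (i).** Fix a small $\varepsilon>0$. For $|s|,\|h\|_\eta<\varepsilon/L$, put

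$$w:=w_0+g(s)+\mathcal Sh,\qquad\Psi(s,h):=\mathcal N_\eta(s,w).$$

By Lemma 1 and (4), $|D^2(w-w_0)|\le C\varepsilon$, and so $|\nabla(w-w_0)|\le C\varepsilon|x|$. Hence $Q_\eta/\varrho^2$ stays in a fixed compact subset of the open right half-plane, and $\Psi$ is holomorphic with values in $C^{1/2}(\overline\Omega)$.

The functions $D^2w$, $\nabla w/\varrho$ and $\eta/\varrho$ are bounded in both $L^\infty$ and $[\cdot]_\eta$, independently of $L$. The same then holds for $\log(Q_\eta/\varrho^2)$ and for the quotient in (5). Since $\|\log\varrho\|_\eta\le C$, we have $\|\log Q_\eta\|_\eta\le C$ and $|s\log Q_\eta|\le C$. Thus $\|Q_\eta^{-s/2}-1\|_\eta\le C|s|$. By (4), multiplication by $f$ is uniformly bounded in $\|\cdot\|_\eta$. Altogether,

$$\|\Psi(s,h)\|_\eta\le C_1|s|$$

with some $C_1\ge1$.

Let $\tau<\varepsilon/(4C_1)$ and $|s|\le\tau/L$. Then $\Psi(s,\cdot)$ maps the ball of radius $\varepsilon/L$ into that of radius $\varepsilon/(4L)$. By Cauchy's estimate, it is a $\frac12$-contraction on the closed ball of radius $\varepsilon/(2L)$. Its fixed point is holomorphic in $s$, being the uniform limit of the iterates of $0$, and has norm at most $C_1|s|$. Lemma 1 gives (i).

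**ad (ii).** By (i), (3) and (4), the functions $w^L$ are uniformly bounded in $C^2$, and $|x|^2w^L$ in $C^{2,1/2}$. This settles $L=L_0$.

For $L>L_0$, regard $\mathcal N_\eta$ as a function of $(D^2w,\nabla w,\eta^2)$. On the segment joining the values for $L-1$ and $L$, its partial derivatives are bounded by $C|s|$, $C|s|/\varrho$ and $C|s|/\varrho^2$, respectively. Therefore

$$|\Delta b^L|\le C|s|\big(|D^2b^L|+|x|^{-1}|\nabla b^L|+\eta^2/\varrho^2\big).$$

Moreover, $b^L=\mathcal S\Delta b^L$ and $\|\eta^2/\varrho^2\|_{L^q}\le C\eta^{d/q}=Ce^{-L/2}$. If $L_0$ is large, (3) allows us to absorb the first two terms. This proves the first bound. The second follows by interpolation with the $C^{2,1/2}$ bound.

**ad (iii).** The iteration preserves evenness and, for real $s$, reality. For even $h$, the function $\mathcal Sh$ vanishes on $\partial\Omega$. ∎

Let $b_k^L$ be the Taylor coefficients of $b^L$. Cauchy's estimate gives

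$$\|b_k^L\|_{W^{2,q}}\le Ce^{-L/2}(L/\tau)^k,\tag{8}$$

and a corresponding bound in the second norm of (ii). Since $L^k\le a^{-k}k!\,e^{aL}$ for all $a>0$, the sums $w_k:=\sum_{L\ge L_0}b_k^L$ converge, and

$$\|w_k\|_{W^{2,q}}+\big\||x|^2w_k\big\|_{C^{2,1/4}}\le C^{k+1}k!.\tag{9}$$

The $k$-th Taylor coefficient of $w^L$ tends to $w_k$ in these norms. Consequently, the formal series $\hat w:=\sum_ks^kw_k$ solves (5) with $\eta=0$ at every $x\ne0$. For $k\ge1$, we have $\nabla w_k(0)=0$, and $w_k-g_k$ agrees on $\partial\Omega$ with a linear form.

*Proof of Theorem 5.* **ad (i).** Take $g=0$ and $u_k:=-w_k$. For small real $s\ne0$, choose $L:=\lfloor\tau/(2|s|)\rfloor\ge L_0$ and $\eta=e^{-L}$. By Proposition 7 (iii), $-w^L(s)$ is a critical point, hence the minimizer, of the convex functional

$$E_{p,\eta}(v):=\frac1p\int_\Omega(\eta^2+|\nabla v|^2)^{p/2}\,dx-\int_\Omega fv\,dx$$

on $W^{1,p}_0(\Omega)$. Thus

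$$E_p(-w^L(s))\le E_{p,\eta}(u^*(p))\le E_p(u^*(p))+C\eta,$$

and Proposition 3 (ii) yields $\|u^*(p)+w^L(s)\|_{W^{1,p}}\le Ce^{-L/3}$. Next,

$$w^L(s)-\sum_{k<N}s^kw_k=\sum_{l\le L}\sum_{k\ge N}s^kb_k^l-\sum_{l>L}\sum_{k<N}s^kb_k^l.$$

Put $y_l:=2|s|l/\tau$, so that $y_l\le1$ exactly when $l\le L$. By (8), each term in either double sum has norm at most $Ce^{-l/2}2^{-k}y_l^N$. Also $e^{-L/3}\le Ce^{-(L+1)/3}y_{L+1}^N$. The total remainder is therefore bounded by

$$C\sum_le^{-l/3}y_l^N\le C(12/\tau)^NN!\,|s|^N.$$

**ad (ii).** This is the case $g=0$ of Theorem 10 below. ∎

## 5 Leading Logarithms

In this section, we identify the part of $\nabla w_k$ of size $|x|\,|\log|x||^k$. For complex symmetric matrices $H$ near $K$ and real $x\ne0$, define

$$\gamma(H,x):=\frac{\operatorname{tr}H}2\log(Hx\cdot Hx)+\frac{H^2x\cdot Hx}{Hx\cdot Hx},$$

$$M(H):=\big\langle\gamma(H,\omega)\,(d\,\omega\otimes\omega-I)\big\rangle_{\omega\in\mathbb S^{d-1}}+\frac{\operatorname{tr}H}dI.$$

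The map $M$ is holomorphic near $K$. Let $A(t)=\sum_kA_kt^k$ be the local holomorphic solution of

$$A'=M(A),\qquad A(0)=K.\tag{10}$$

Taking traces gives $\operatorname{tr}A(t)=f(0)e^t$.

**Proposition 8 (Leading Logarithms).** *Let Assumption 4 hold. For all sufficiently large $\ell\in\mathbb N$, all $0\le k\le\ell$ and all $\omega\in\mathbb S^{d-1}$,*

$$\big|e^\ell\ell^{-k}\nabla w_k(e^{-\ell}\omega)-A_k\omega\big|\le C^{k+1}/\ell.$$

*Proof.* Let $L:=8\ell$, $\eta:=e^{-L}$ and $s:=t/\ell$, where $t\in\mathbb D_{t_1}$ and $t_1\le\tau/8$ is a small constant. Write $w:=w^L(s)$ and $z:=w-w_0$. For $e^{-\ell}\le r\le r_0$, set

$$H(r):=K+\langle D^2z\rangle_{B_r},\qquad\delta(r):=|s|+\sqrt r+\eta^2/r^2.$$

By Proposition 7 (i) and (4), $|H(r)-K|\le Ct_1$. We may thus assume that $H(r)$ and $A(\mathbb D_{t_1})$ lie in a fixed ball about $K$ on which $M$ is Lipschitz.

**Step I.** For $|y|\le|x|=r$, (4) gives

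$$|D^2z(x)-D^2z(y)|\le C|s|\big(1+\log(r/|y|)\big).$$

Averaging over $y\in B_r$, and integrating along the segment from $0$ to $x=r\omega$, we find

$$D^2w(r\omega)=H(r)+O(\delta),\qquad r^{-1}\nabla w(r\omega)=H(r)\omega+O(\delta).\tag{11}$$

In particular, $Q_\eta=r^2(H\omega\cdot H\omega+O(\delta))$. We insert this into $\Delta z=\mathcal N_\eta(s,w)$, using $|r^{-s}|\le C$ and $f(r\omega)=f(0)+O(r)$:

$$\Delta z(r\omega)=f(0)(r^{-s}-1)-s\Big(\frac{f(0)r^{-s}}2\log(H\omega\cdot H\omega)+\frac{H^2\omega\cdot H\omega}{H\omega\cdot H\omega}\Big)+O(|s|\delta).$$

Since $\operatorname{tr}H(r)=f(0)+\Delta z(r\omega)+O(|s|)$, it follows that

$$\operatorname{tr}H(r)=f(0)r^{-s}+O(|s|),\qquad\Delta z(r\omega)=f(0)(r^{-s}-1)-s\,\gamma(H(r),\omega)+O(|s|\delta).\tag{12}$$

**Step II.** For every trace-free symmetric matrix $Y$,

$$r\frac{\mathrm d}{\mathrm dr}\langle D^2z:Y\rangle_{B_r}=d\,\langle\Delta z(r\omega)\,Y\omega\cdot\omega\rangle_{\mathbb S^{d-1}}.\tag{13}$$

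By approximation, it suffices to check this for smooth $z$. With $\psi:=\nabla z\cdot Yx$, the divergence theorem gives

$$\langle\psi\rangle_{\partial B_r}=\frac{r^2}d\langle D^2z:Y\rangle_{B_r},\qquad\frac{\mathrm d}{\mathrm dr}\langle\psi\rangle_{\partial B_r}=\frac rd\langle\Delta\psi\rangle_{B_r}.$$

Now (13) follows from $\Delta\psi=\operatorname{div}(\Delta z\,Yx)+2D^2z:Y$.

**Step III.** Put $\lambda:=\log(1/r)$. The radial term in (12) does not contribute to (13), so

$$\frac{\mathrm d}{\mathrm d\lambda}H:Y=s\,M(H):Y+O(|s|\delta|Y|).$$

The function $A(s\lambda)$ solves this equation without the error term. By (12), the traces of $H$ and $A(s\lambda)$ differ by $O(|s|)$. At $r=r_0$, both matrices equal $K+O(|s|)$. Since $|s|\ell\le t_1$ and $\int\delta\,\mathrm d\lambda\le C$ over our range, Gronwall's lemma gives $|H(e^{-\ell})-A(t)|\le C|s|$. By (11),

$$\big|e^\ell\nabla w^{8\ell}(t/\ell)(e^{-\ell}\omega)-A(t)\omega\big|\le C/\ell\qquad\text{on }\mathbb D_{t_1}.$$

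Cauchy's estimate proves the assertion for the Taylor coefficients of $w^{8\ell}$. By (8) and $k!\le\ell^k$, replacing them by $w_k$ costs at most

$$Ce^\ell\ell^{-k}\sum_{l>8\ell}e^{-l/2}(l/\tau)^k\le Ce^\ell\ell^{-k}(4/\tau)^kk!\,e^{-2\ell}\le C(4/\tau)^ke^{-\ell}.\qquad∎$$

For scalar $K$, the solution of (10) is $e^tK$. Every other positive definite matrix changes its shape under the flow.

**Lemma 9 (Growth of Anisotropy).** *Let $K=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$ be positive definite. Then $A(t)=\operatorname{diag}(a_1(t),\dots,a_d(t))$, and $\kappa_i>\kappa_j$ implies $(a_i/a_j)'(0)>0$.*

*Proof.* By symmetry under coordinate reflections, $M$ preserves diagonal matrices. Write $M(K)=\operatorname{diag}(m_1,\dots,m_d)$. We must show that $m_i/\kappa_i>m_j/\kappa_j$.

Let $X$ be a standard Gaussian vector in $\mathbb R^d$. We have $\gamma(K,r\omega)=\gamma(K,\omega)+\operatorname{tr}K\log r$ and $\mathbb E[(X_i^2-1)\log|X|]=1/d$. Gaussian integration by parts therefore gives

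$$m_i=\mathbb E[(X_i^2-1)\gamma(K,X)]=\mathbb E[X_i\,\partial_{x_i}\gamma(K,X)]=\operatorname{tr}K\;\mathbb E[\pi_i]+2\sum_l(\kappa_i-\kappa_l)\,\mathbb E[\pi_i\pi_l],$$

where $\pi_i:=\kappa_i^2X_i^2/|KX|^2$. For $\lambda\ge0$, put

$$\nu_i:=\frac{\kappa_i}{1+\lambda\kappa_i^2},\qquad Z:=\prod_l(1+\lambda\kappa_l^2)^{-1/2}.$$

Writing $|KX|^{-2}$ and $|KX|^{-4}$ as integrals of $e^{-\lambda|KX|^2/2}$, we obtain

$$\mathbb E[\pi_i]=\frac12\int_0^\infty\kappa_i\nu_iZ\,\mathrm d\lambda,\qquad\mathbb E[\pi_i\pi_l]=\frac14\int_0^\infty\lambda\kappa_i\nu_i\kappa_l\nu_lZ\,\mathrm d\lambda\quad(l\ne i).$$

Now use $\kappa_l-\lambda\kappa_l^2\nu_l=\nu_l$, $Z'=-\frac12Z\sum_l\kappa_l\nu_l$ and $(\lambda\kappa_i\nu_i)'=\nu_i^2$. One integration by parts yields

$$\frac{m_i}{\kappa_i}=\int_0^\infty Z\Big(\nu_i^2+\frac12\nu_i\sum_l\nu_l\Big)\mathrm d\lambda.\tag{14}$$

With $P:=(1+\lambda\kappa_i^2)(1+\lambda\kappa_j^2)$, we have $\nu_i-\nu_j=(\kappa_i-\kappa_j)(1-\lambda\kappa_i\kappa_j)/P$. Hence

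$$\frac{m_i}{\kappa_i}-\frac{m_j}{\kappa_j}=(\kappa_i-\kappa_j)\int_0^\infty\frac{1-\lambda\kappa_i\kappa_j}{P^{3/2}}\,\Gamma\,\mathrm d\lambda,\qquad\Gamma:=P^{1/2}Z\Big(\nu_i+\nu_j+\frac12\sum_l\nu_l\Big).$$

The function $\Gamma$ is strictly decreasing. The integral with $\Gamma$ replaced by $1$ vanishes, because the substitution $\lambda\mapsto1/(\lambda\kappa_i^2\kappa_j^2)$ reverses its sign. We may thus replace $\Gamma$ by $\Gamma-\Gamma(1/(\kappa_i\kappa_j))$. The integrand is then positive except at one point. ∎

## 6 Factorial Growth

We now combine the identity (6) with the leading logarithms.

**Theorem 10.** *Let Assumption 4 hold with $K$ not scalar, and let $g$ and $w_k$ be as in Section 4. For every ball $B_r\subseteq\Omega$,*

$$\limsup_{k\to\infty}\big(\|w_k\|_{L^1(B_r)}/k!\big)^{1/k}>0.$$

*Proof.* Suppose that the upper limit is zero. Interpolating between $L^1(B_r)$ and the norms in (9), we find for every $\varepsilon>0$ a constant $C_\varepsilon$ such that

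$$|\nabla w_k|+|x|^2|D^2w_k|\le C_\varepsilon\varepsilon^kk!\qquad\text{in }B_r\setminus\{0\}.$$

Form the series $Q$ and $R$ of Section 3 from $\hat w$. Since $j!\,k!\le(j+k)!$, their coefficients also satisfy bounds $C_\varepsilon\varepsilon^kk!$ for every $\varepsilon>0$, uniformly in $x$.

Fix $\omega\in\mathbb S^{d-1}$ and $T>1$. With $C_0$ from Proposition 2 and a large $\ell\in\mathbb N$, set

$$x:=e^{-\ell}\omega,\qquad n:=20C_0\ell,\qquad\varepsilon:=\frac1{480\,C_0T},\qquad\sigma:=\frac1{2\varepsilon n}=\frac{12T}\ell.$$

**Step I.** Let $Q^{[n]}$ and $R^{[n]}$ be the truncations of $Q$ and $R$ after degree $n$, evaluated at $x$. We claim that $Q^{[n]}$ has no zeros in $\mathbb D_{T/\ell}$ if $\ell$ is large, depending on $T$.

Both polynomials are bounded by $2C_\varepsilon$ on $\mathbb D_\sigma$, because $k!\le n^k$ for $k\le n$. The function

$$\Pi:=(Q^{[n]}R^{[n]})^2\,\mathcal R(Q^{[n]},R^{[n]})$$

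is a polynomial expression in $s$, $Q^{[n]}$, $R^{[n]}$ and their derivatives, with at most two derivatives in each term. Hence $|\Pi|\le C_T\ell^2$ on $\mathbb D_{\sigma/2}$. By (6), $\Pi$ vanishes at $0$ to order at least $n-1$. Schwarz's lemma gives

$$|\Pi|\le C_T\ell^22^{-n}\qquad\text{on }\mathbb D_{\sigma/4}.$$

On the other hand, $|Q^{[n]}R^{[n]}|(0)=|x|^2|f(x)|\,|\nabla w_0(x)|^4\ge ce^{-6\ell}$. By Proposition 2 (ii), $|Q^{[n]}R^{[n]}|\ge c_Te^{-6C_0\ell}$ on a circle of radius between $\sigma/12$ and $\sigma/6$. On that circle,

$$|\mathcal R(Q^{[n]},R^{[n]})|\le C_T\ell^2e^{(12-20\log2)C_0\ell},$$

which tends to zero as $\ell\to\infty$. The integral of $\mathcal R(Q^{[n]},R^{[n]})$ over the circle equals $2\pi i$ times the number of enclosed zeros of $Q^{[n]}$. This proves the claim.

**Step II.** We show that

$$\phi_\omega(t):=\log\big(A(t)\omega\cdot A(t)\omega\big)=\sum_m\phi_mt^m$$

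extends to an entire function. For $1\le m\le\ell$, let $\beta_m(\ell)$ be the coefficient of $t^m$ in the formal series $\log Q(t/\ell)$ at the point $x$.

By Step I, $\log\big(Q^{[n]}(t/\ell)/Q^{[n]}(0)\big)$ is holomorphic on $\mathbb D_T$. Since $Q^{[n]}(0)\ge ce^{-2\ell}$, its real part is at most $3\ell$ for large $\ell$. Proposition 2 (iii) gives

$$|\beta_m(\ell)|\le6\ell\,T^{-m}.$$

By Proposition 8, the polynomial $V(t):=\sum_{k\le\ell}t^ke^\ell\ell^{-k}\nabla w_k(x)$ satisfies $|V(t)-A(t)\omega|\le C/\ell$ on a disc $\mathbb D_{t_0}$. Here $C$ and $t_0\le1$ are independent of $T$ and $\ell$. Decreasing $t_0$, we also have $|\log(V\cdot V)-\phi_\omega|\le C/\ell$ there. For $1\le m\le\ell$, the $m$-th coefficient of $\log(V\cdot V)$ is $\beta_m(\ell)$. Therefore

$$|\phi_m|\le Ct_0^{-m}/\ell+6\ell\,T^{-m}.$$

For large $m$, we may choose $\ell=\lceil T^{m/2}\rceil$, which gives $|\phi_m|\le C(t_0\sqrt T)^{-m}$. As $T$ is arbitrary, $\phi_\omega$ is entire.

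**Step III.** Choose orthonormal coordinates in which $K$ is diagonal with $\kappa_1>\kappa_2$. Step II with $\omega=e_1,e_2$ shows that $a_1^2$ and $a_2^2$ extend to entire functions without zeros. With $\omega=\cos\vartheta\,e_1+\sin\vartheta\,e_2$, it shows that

$$\cos^2\!\vartheta\;a_1^2+\sin^2\!\vartheta\;a_2^2=e^{\phi_\omega}$$

has no zeros, for every $\vartheta$. The entire function $a_1^2/a_2^2$ thus omits $(-\infty,0]$, and so it is constant. This contradicts Lemma 9. ∎

## 7 Analytic and Non-Analytic Parametric Problems

We first remove all global assumptions from the negative result.

**Theorem 11 (Local Obstruction).** *Let $U\subseteq\mathbb R^d$ be open and $f\in C^\infty(U)$. For $p$ near $2$, let $u(p)\in W^{1,p}_{\rm loc}(U)\cap L^1(U)$ be a real weak solution of (1). Suppose that $u(2)$ has a critical point at which its Hessian is definite and not scalar. Then $p\mapsto u(p)\in L^1(U)$ is not analytic at $2$.*

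**Corollary 12 (Generic Right-Hand Sides).** *Let $\Omega$ be any smooth bounded domain. For all $f$ in an open and dense subset of $C^\infty(\overline\Omega;\mathbb R)$, the map $p\mapsto u^*(p)\in L^1(\Omega)$ is not analytic at $2$.*

*Proof of Corollary 12.* The hypothesis of Theorem 11 is stable under small $C^2$ perturbations of $u^*(2)$. For density, note that $u^*(2)$ has an interior extremum. Add a small, compactly supported smooth function that equals a suitable definite quadratic form near this point. The hypothesis then holds, and $f$ changes arbitrarily little. ∎

*Proof of Theorem 11.* Suppose the contrary. After a translation and a choice of sign, $W(s):=\pm u(2+s)$ is holomorphic in $L^1(U)$ on a disc $\mathbb D_\sigma$, and $w_0:=W(0)$ has a critical point at $0$ with positive definite Hessian $K$. Changing the sign of $f$ if necessary, $\operatorname{div}(|\nabla W|^s\nabla W)=f$ for real $s$.

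Choose $r_1$ such that $\overline B_{3r_1}\subseteq U$, $f>0$ on this ball, and $w_0$ has no other critical point in it. Then Assumption 4 holds with $\Omega:=B_{r_1}$.

**Step I.** We improve the topology in which $W$ is holomorphic. Let $\Lambda_j$, $j\ge0$, be the Littlewood–Paley operators, and let $\chi\in C_c^\infty(B_{3r_1})$. On $\mathbb D_\sigma$, we have $\|\Lambda_j(\chi W(s))\|_\infty\le C2^{jd}$. On a real interval about $0$, Proposition 3 (i) gives the bound $C2^{-j(1+\alpha)}$. By Proposition 2 (i), the bound $C2^{-j(1+\alpha/2)}$ holds on a smaller disc $\mathbb D_{\sigma_1}$. Summing over $j$, we see that $W$ is holomorphic in $C^1(\overline B_{2r_1})$ for $|s|<\sigma_1$.

Now let $\chi$ be supported in $B_{2r_1}\setminus\{0\}$. For $s$ in a sufficiently small real interval $J$ about $0$, the gradient of $W(s)$ stays away from zero near the support of $\chi$. On $J$, we thus have the bound $C_m2^{-jm}$ for every $m$. Since $\theta_J$ has a positive minimum on $\mathbb D_{\sigma_1}$, the map $W$ is holomorphic in $C^m_{\rm loc}(B_{2r_1}\setminus\{0\})$ for every $m$, on the same disc $|s|<\sigma_1$.

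**Step II.** We show that the critical point does not move. Let $x\in\Omega\setminus\{0\}$. The functions $Q(s,x)$ and $R(s,x)$ formed from $W$ satisfy (6) for small real $s$, and hence for $|s|<\sigma_1$ as meromorphic functions. So $Q(\cdot,x)$ has no zeros in this disc.

As $x\to0$, these functions converge locally uniformly to $Q(\cdot,0)$, which vanishes at $s=0$. By Hurwitz's theorem, $Q(\cdot,0)\equiv0$. Thus $\nabla W(s)(0)=0$ for real $s$, and therefore for all $|s|<\sigma_1$.

**Step III.** Let $\tilde g(s)$ be the harmonic extension of $(W(s)-w_0)|_{\partial\Omega}$, and set $g(s):=\tilde g(s)-\nabla\tilde g(s)(0)\cdot x$. Let $w_k$ be the coefficients constructed from this $g$ in Section 4, and let $W_k$ be the Taylor coefficients of $W$. We show by induction that $W_k=w_k$.

Both series solve (5) away from the origin. As $\mathcal N_0$ vanishes at $s=0$, that equation determines the Laplacian of the $k$-th coefficient from the preceding ones. Hence $W_k-w_k$ is harmonic in $\Omega\setminus\{0\}$. Being of class $C^1$, it is harmonic in $\Omega$. It agrees with a linear form on $\partial\Omega$, and its gradient vanishes at $0$ by Step II. So it is zero.

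It follows that $\|w_k\|_{L^1(\Omega)}\le C^{k+1}$, which contradicts Theorem 10. ∎

**Remark 13 (Planar Saddles).** Outside Lemma 9, the proofs only use $\det K\ne0$ and $\operatorname{tr}K>0$. Formula (14) holds for every invertible $K$. For $d=2$, it gives

$$\frac{m_1}{\kappa_1}-\frac{m_2}{\kappa_2}=\frac32\int_0^\infty Z(\nu_1^2-\nu_2^2)\,\mathrm d\lambda,$$

which depends only on $|\kappa_1|$ and $|\kappa_2|$. In the plane, Theorem 11 therefore also applies to every non-degenerate saddle at which $f\ne0$.

Next, we show that sufficient symmetry restores analyticity.

**Theorem 14 (Irreducible Symmetry).** *Let $w_0:=-u^*(2)$ satisfy Assumption 4. Suppose that $\Omega$ and $f$ are invariant under a subgroup of $O(d)$ that acts irreducibly on $\mathbb R^d$. Then $p\mapsto u^*(p)\in C^1(\overline\Omega)$ is analytic at $2$.*

*Proof.* By irreducibility, every invariant $C^2$ function has zero gradient and scalar Hessian at the origin. Consider the following spaces of invariant functions:

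$$\mathcal X:=\{v\in C^{2,1/2}(\overline\Omega):D^2v(0)=0\},\qquad\mathcal Y:=\{h\in C^{1/2}(\overline\Omega):h(0)=0\}\times C^{2,1/2}(\partial\Omega).$$

By Schauder theory, $v\mapsto(\Delta v,v|_{\partial\Omega})$ is an isomorphism $\mathcal X\to\mathcal Y$. Put

$$\mu:=\Big(\frac{f(0)}d\Big)^{\frac1{1+s}}|x|^{-\frac s{1+s}},\qquad\Phi_s:=\frac{1+s}{2+s}\,\mu|x|^2,\qquad w:=\Phi_s+v,$$

$$\mathcal F(s,v):=\big(\Delta w-f-\mathcal N_0(s,w),\ w|_{\partial\Omega}\big).$$

Then $v_0:=w_0-\Phi_0\in\mathcal X$ and $\mathcal F(0,v_0)=0$. Moreover, $\mathcal F(0,\cdot)$ is affine, with the above isomorphism as its linear part.

We claim that $\mathcal F$ is holomorphic near $(0,v_0)$ with values in $\mathcal Y$. Away from $x=0$ this is clear, so it suffices to work on a small ball $B_r$. With $\omega:=x/|x|$ and

$$\zeta:=\big(\nabla v/|x|,\ D^2v,\ \mu(f-f(0))\big),$$

the first component of $\mathcal F$ equals $\mu\,\Theta(s,\omega,\zeta/\mu)$. Here

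$$\Theta(s,\omega,z):=\operatorname{tr}Y+s\,\frac{Y\xi\cdot\xi}{\xi\cdot\xi}-d\Big(1+\frac{z_3}{f(0)}\Big)(\xi\cdot\xi)^{-s/2},$$

with $\xi:=\omega+z_1$ and $Y:=I-\frac s{1+s}\,\omega\otimes\omega+z_2$. Since $\Theta(s,\omega,0)=0$, this component has the form $\zeta\cdot\widetilde\Theta(s,\omega,\zeta/\mu)$, where $\widetilde\Theta$ is smooth, and holomorphic in $(s,z)$ near $0$.

Let $\mathcal A$ be the Banach algebra of bounded functions on $B_r\setminus\{0\}$ with finite seminorm $[\cdot]_0$. It contains the components of $\omega$. Multiplication by $|x|^{1/2}$ maps it isomorphically onto the $C^{1/2}$ functions that vanish at $0$. The maps $s\mapsto|x|^{1/2}\mu^{\pm1}\in\mathcal A$ are holomorphic for small $s$. Hence $|x|^{-1/2}\zeta$ and $\zeta/\mu$ are holomorphic $\mathcal A$-valued functions of $(s,v)$, and $\zeta/\mu$ is uniformly small if $r$ is small. This proves the claim.

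The implicit function theorem gives a holomorphic $v(s)$ with $\mathcal F(s,v(s))=0$. Then $w(s)=\Phi_s+v(s)$ is holomorphic in $C^1(\overline\Omega)$. For real $s$, it is real by uniqueness, vanishes on $\partial\Omega$, and solves $\operatorname{div}(|\nabla w|^s\nabla w)=f$ away from $0$. Its flux is bounded, so it is a weak solution in $\Omega$. Thus $w(s)=-u^*(2+s)$. ∎

## 8 Error Decay Rates and Implications for Parametric Ritz Methods

An analytic family can be approximated locally by polynomials of degree $n$ in the parameter with error $Ce^{-cn}$. Theorem 5 excludes this rate, and many slower ones.

**Theorem 15.** *Let the assumptions of Theorem 5 (ii) hold, and let $\mathcal P\subseteq(\frac32,\frac52)$ be an open interval containing $2$. Set*

$$\varepsilon_n:=\inf_{v_0,\dots,v_n\in L^1(\Omega)}\int_{\mathcal P}\Big\|u^*(p)-\sum_{j=0}^np^jv_j\Big\|_{L^1(\Omega)}\,dp.$$

*There is $a>0$ such that $\varepsilon_n\ge e^{-a\sqrt n}$ for infinitely many $n$.*

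**Remark 16 (The Parametric Energy).** By Proposition 3 (ii) and Jensen's inequality, for these $n$ every admissible function $v$ of degree $n$ in $p$ satisfies

$$\int_{\mathcal P}\big(E_p(v(p))-E_p(u^*(p))\big)\,dp\ge ce^{-3a\sqrt n}.$$

This bounds the excess loss of the parametric Deep Ritz Method from below for such functions, even if their coefficients $v_j$ are arbitrarily large networks. It makes no assertion about networks that are not polynomial in $p$.

*Proof of Theorem 15.* Suppose not, and choose polynomials $P_n$ with error at most $\varepsilon_n+e^{-n}$. Put $D_0:=P_0$ and $D_n:=P_n-P_{n-1}$. We use the inequalities of Nikolskii, Markov and Bernstein [DL93, Chapter 4], which extend to $L^1(\Omega)$-valued polynomials by duality. For a polynomial $D$ of degree at most $n$, $n\ge1$, and all $s\in\mathbb C$, they give

$$\sup_{\mathcal P}\|D\|\le Cn^2\int_{\mathcal P}\|D\|\,dp,\qquad\sup_{\mathcal P}\|D'\|\le Cn^2\sup_{\mathcal P}\|D\|,\qquad\|D(2+s)\|\le e^{Cn|s|}\sup_{\mathcal P}\|D\|.$$

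By the first, $\sup_{\mathcal P}\|D_n\|\le C_ae^{-a\sqrt n}$ for every $a>0$. By the second, $\sum_nD_n$ converges in $C^\infty(\mathcal P;L^1(\Omega))$. The sum equals $u^*$ almost everywhere, so its Taylor coefficients at $2$ are the $u_k$. The third inequality and Cauchy's estimate on $|s|=k/n$ yield, for $k\ge1$,

$$\|u_k\|_{L^1}\le C_a\sum_{n\ge1}\Big(\frac{Cn}k\Big)^ke^{-a\sqrt n}\le C_a\Big(\frac C{a^2k}\Big)^k(2k)!\le C_a\Big(\frac C{a^2}\Big)^kk!,$$

with $C$ independent of $a$. Letting $a\to\infty$ contradicts Theorem 5 (ii). ∎

## 9 Examples

In this section, $f=1$.

### 9.1 Ellipsoids

For $\Omega=\{\sum_ix_i^2/\rho_i^2<1\}$,

$$u^*(2)=\frac{1-\sum_ix_i^2/\rho_i^2}{2\sum_i\rho_i^{-2}},\qquad K=\frac{\operatorname{diag}(\rho_1^{-2},\dots,\rho_d^{-2})}{\sum_i\rho_i^{-2}}.$$

By Theorems 5 and 14, $p\mapsto u^*(p)$ is analytic at $2$ if and only if all semi-axes $\rho_i$ are equal. An arbitrarily small eccentricity causes factorial divergence.

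In the plane, the flow (10) is explicit. In the proof of Lemma 9, $\mathbb E[\pi_1]=\kappa_1/(\kappa_1+\kappa_2)$ and $\mathbb E[\pi_1\pi_2]=\kappa_1\kappa_2/(2(\kappa_1+\kappa_2)^2)$. The anisotropy $y:=(a_1-a_2)/(a_1+a_2)$ therefore solves $y'=\frac12y(1-y^2)$, so

$$y(t)^2=\frac{y(0)^2e^t}{1-y(0)^2+y(0)^2e^t}.$$

This is regular for all real $t$. Unless $\Omega$ is a disc, it has poles at $t=\log(y(0)^{-2}-1)\pm i\pi$. These are the singularities that Step II in the proof of Theorem 10 would exclude.

### 9.2 A Rounded Cube

The domain $\Omega=\{\sum_ix_i^4<1\}$ is invariant under signed permutations, which act irreducibly. Hence the origin is a critical point of $u^*(2)$, and $K=I/d$. On a bounded convex domain, $\sqrt{u^*(2)}$ is concave [Ken85], so there is no other interior critical point. Hopf's lemma excludes critical points on the boundary. By Theorem 14, $p\mapsto u^*(p)$ is analytic at $2$, although the solution is not radial.
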